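\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Berger--Yeung Theorem with Correlated Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Choi's rate-distortion theorem for the Berger--Yeung problem with correlated messages. Two finite-alphabet memoryless sources are encoded separately, one losslessly and one with distortion, and the message pair must with high probability be an edge of a nearly semi-regular bipartite graph. Achievability is derived from the weak law of large numbers and Markov's inequality. An extremal choice of the codebook replaces the covering and Markov lemmas. Concentration of the vertex degrees is replaced by discarding the edges at overloaded vertices and adding a fixed semi-regular graph, which keeps all degrees within a factor of two. A complete converse is included. It gives Choi's region for rate tuples that satisfy the balance condition implicit in his statement, and the upward closure of that region for arbitrary tuples.
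\end{abstract}

\section{Introduction}

Suppose that two terminals observe correlated sources and report to one receiver through a multiple-access channel. Compressing the sources into independent messages can be suboptimal, because a channel code may profit from their dependence \cite{ces}. Pradhan, Choi and Ramchandran \cite{pcr} therefore proposed a bipartite graph as the interface between source and channel coding. Its vertices are the messages of the two encoders, and its edges are the admissible message pairs. A broadcast version was developed in \cite{cp}.

Three distributed source coding (DSC) problems have been carried over to this setting:
\begin{itemize}
\item the Slepian--Wolf problem \cite{sw}, with two lossless sources, in \cite{pcr};
\item the Berger--Tung problem \cite{berger}, with two lossy sources, for which an inner bound is given in \cite{choi-lossy};
\item the Berger--Yeung problem \cite{by}, with one source of each kind, in \cite{choi}.
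\end{itemize}
Our subject is the rate-distortion region for the third problem, \cite[Theorem~1]{choi}. The duality result of that paper is not treated here.

The only earlier proof known to us is Choi's. It bins two random codebooks and joins two bins when they contain a jointly typical pair. It then invokes a covering lemma and the Markov lemma from \cite{berger}, and the technique of \cite{cp} to show that \emph{every} degree of the random graph is bounded both above and below. Related degree estimates are obtained by the method of types in \cite{nazari}. For problems without a graph constraint, the Markov lemma can now be avoided by the methods of \cite{wkt}, by the likelihood encoder with the soft-covering lemma \cite{scp}, or by the Poisson matching lemma \cite{la}. These methods bring their own supporting lemmas and do not supply the degree bounds.

The proof below needs none of these tools. It rests on three observations.
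\begin{enumerate}
\item A codebook that maximizes the probability of success minus a price per codeword does the work of both the covering lemma and the Markov lemma.
\item The average number of codewords compatible with the lossless source sequence is bounded by counting. The codebook therefore need not be random.
\item Only the two vertices actually transmitted need small degree, and a first moment gives this. Edges at overloaded vertices can be discarded, and all lower bounds on degrees are met by adding a fixed graph.
\end{enumerate}

Several ingredients are old. Covering statements like our Lemma~\ref{lem:cover}, and the conditional probability used in its proof, go back to Wyner \cite{wyner}; see also \cite{im,yq}, which use random codebooks. The extremal choice is in the spirit of Feinstein's maximal codes \cite{feinstein} and of greedy covering \cite{lovasz}, and its objective function is that of facility location \cite{cfn}. The estimate for collisions between bins is Cover's \cite{cover}; see \cite{ahlswede} for binning as the coloring of a bipartite graph. The simplification lies in the achievability part. The converse follows \cite{by,choi}, with one step of \cite{choi} repaired and the single-letter reduction written out.

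Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:summary} states the theorem. Section~\ref{sec:proof} contains the proof, Section~\ref{sec:graphs} comments on the resulting graphs, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

All alphabets are finite and logarithms are to base two. We write $[m]=\{1,\dots,m\}$ and $z^+=\max(z,0)$.

\begin{dfn}
A bipartite graph $G$ with edge set $E(G)\subseteq[\Delta_1]\times[\Delta_2]$ is \emph{nearly semi-regular} with parameters $(\Delta_1,\Delta_2,\Delta_1',\Delta_2',\mu)$, where $\mu>1$, if
\begin{itemize}
\item each vertex of the first class has degree between $\Delta_2'/\mu$ and $\mu\Delta_2'$, and
\item each vertex of the second class has degree between $\Delta_1'/\mu$ and $\mu\Delta_1'$.
\end{itemize}
\end{dfn}

One example will be used in the proof. For positive integers $M,\Delta_1',\Delta_2'$, the \emph{block graph} is the disjoint union of $M$ complete bipartite graphs with classes of sizes $\Delta_1'$ and $\Delta_2'$. It has $\Delta_i=M\Delta_i'$, and its degrees are exactly $\Delta_2'$ in the first class and $\Delta_1'$ in the second.

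\section{Problem Formulation and Summary of Result}\label{sec:summary}

Let $(X_k,Y_k)$, $k\ge1$, be i.i.d.\ with law $p(x,y)$ on $\mc X\times\mc Y$. These are the sources called $X_1$ and $X_2$ in \cite{choi}. The assumption made there that they have no common part is not needed. We use Hamming distortion for $X$, and a distortion measure $d:\mc Y\times\hat{\mc Y}\to[0,d_{\max}]$ for $Y$. The distortion between sequences is the average over their coordinates.

\begin{dfn}\label{def:system}
An $(n,\tau_1,\tau_2)$-\emph{DSC system} on $G$ consists of maps
\[
f_1:\mc X^n\to[\Delta_1],\qquad f_2:\mc Y^n\to[\Delta_2],\qquad g:E(G)\to\mc X^n\times\hat{\mc Y}^n .
\]
The messages are $W_1=f_1(X^n)$ and $W_2=f_2(Y^n)$, and $\tau_1,\tau_2$ are the expected distortions of the two components of $(\hat X^n,\hat Y^n)=g(W_1,W_2)$. A message pair outside $E(G)$ is a failure, and is charged the distortions $1$ and $d_{\max}$.
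\end{dfn}

The definition in \cite{choi} does not specify the treatment of non-edges. Decoding all of them to a fixed default pair gives the same region (Remark~\ref{rem:default}).

\begin{dfn}\label{def:ach}
A nonnegative tuple $(R_1,R_2,R_1',R_2',D)$ is \emph{achievable} if, for each $\e>0$ and all large $n$, some nearly semi-regular graph carries an $(n,\tau_1,\tau_2)$-DSC system with $\tau_1\le\e$, $\tau_2\le D+\e$ and
\[
\tfrac1n\log\Delta_i<R_i+\e,\qquad \tfrac1n\log\Delta_i'<R_i'+\e\quad(i=1,2),\qquad \tfrac1n\log\mu<\e .
\]
The set of achievable tuples is denoted by $\mc R$.
\end{dfn}

Call a tuple \emph{balanced} if $R_i\ge R_i'\ge0$ for $i=1,2$ and $R_1+R_2'=R_1'+R_2$. Let $\mc R^*$ be the set of balanced tuples for which
\begin{align}
R_1'&\ge H(X|V),\label{eq:r1}\\
R_2'&\ge I(V;Y|X),\label{eq:r2}\\
R_1+R_2'=R_1'+R_2&\ge H(X)+I(V;Y|X),\label{eq:sum}\\
D&\ge \E\,d(Y,\psi(X,V))\label{eq:dist}
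\end{align}
for some Markov chain $X\to Y\to V$ with $|\mc V|\le|\mc Y|+2$ and some map $\psi:\mc X\times\mc V\to\hat{\mc Y}$.

\begin{thm}[Choi \cite{choi}]\label{thm:main}
A balanced tuple is achievable if and only if it belongs to $\mc R^*$. More precisely:
\begin{itemize}
\item[(a)] Every tuple in $\mc R^*$ is achievable. One can take $\mu=2$, with $\frac1n\log\Delta_i$ and $\frac1n\log\Delta_i'$ within $\e$ of $R_i$ and $R_i'$.
\item[(b)] Every achievable tuple is coordinatewise at least as large as some tuple in $\mc R^*$. If it is balanced, it belongs to $\mc R^*$ itself.
\end{itemize}
\end{thm}

\begin{rem}
The theorem is written in \cite{choi} as $\mc R=\mc R^*$, with balance taken for granted. Under Definition~\ref{def:ach}, raising $R_1$ alone preserves achievability and destroys balance, so $\mc R$ is really the upward closure of $\mc R^*$, as (a) and (b) show. If the four rate conditions are made two-sided, then $\mc R=\mc R^*$ holds verbatim. Indeed, $\Delta_i'\le\mu\Delta_i$, and both $\Delta_1\Delta_2'$ and $\Delta_1'\Delta_2$ are within a factor $\mu$ of $|E(G)|$, which then forces balance.
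\end{rem}

\begin{rem}
We read the condition printed as $R_1\ge R_i'$ in \cite{choi} as $R_i\ge R_i'$. The inequality $R_1\ge R_2'$ cannot be necessary, since a constant $X$ permits $R_1=0$.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We prove part (a) first, and then part (b).

\subsection{Achievability of $\mc R^*$}

Fix a tuple in $\mc R^*$, corresponding $V$ and $\psi$, and $\delta>0$. The Markov chain gives $I(V;Y)=I(V;X)+I(V;Y|X)$, so the right side of \eqref{eq:sum} equals
\[
S:=H(X)+I(V;Y|X)=H(X|V)+I(V;Y).
\]
Let $(X^n,Y^n,V^n)$ consist of $n$ independent copies of $(X,Y,V)$. Bold letters denote sequences of length $n$, and $\psi$ acts on them coordinatewise. Put $L=2^{n(I(V;Y)+\delta)}$, and let $A$ be the set of triples $(\bx,\by,\bv)$ of positive probability such that
\begin{align}
p(\bx)&\le2^{-n(H(X)-\delta)}, & p(\bx|\bv)&\ge2^{-n(H(X|V)+\delta)},\label{eq:A1}\\
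p(\by,\bv)&\le L\,p(\by)p(\bv), & d(\by,\psi(\bx,\bv))&\le D+\delta.\label{eq:A2}
\end{align}
By the weak law of large numbers, $P(A):=\Pr\{(X^n,Y^n,V^n)\in A\}\to1$.

\noindent\textbf{Codebook Generation:}
Put $N=2^{n\delta}L$.

\begin{lem}\label{lem:cover}
There is a map $q:\mc Y^n\to\mc V^n$ with at most $N$ values such that
\[
\Pr\{(X^n,Y^n,q(Y^n))\in A\}\ge P(A)-L/N .
\]
\end{lem}

\emph{Proof:} Let $\phi(\by,\bv)=\Pr\{(X^n,\by,\bv)\in A\mid Y^n=\by\}$, taken to be $0$ if $p(\by)=0$. By the Markov chain, $\E\,\phi(Y^n,V^n)=P(A)$. For $C\subseteq\mc V^n$ let $m_C(\by)=\max_{\bv\in C}\phi(\by,\bv)$, with $m_\emptyset=0$. Choose $C$ to maximize
\[
\E\,m_C(Y^n)-|C|/N .
\]
Comparison with the empty set gives $|C|\le N$. Comparison with $C\cup\{\bv\}$ gives
\[
\sum_{\by}p(\by)\bigl(\phi(\by,\bv)-m_C(\by)\bigr)^+\le 1/N\qquad\text{for every }\bv .
\]
By \eqref{eq:A2}, $p(\by,\bv)\le Lp(\by)p(\bv)$ whenever $\phi(\by,\bv)>0$. Hence
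\[
P(A)-\E\,m_C(Y^n)\le\sum_{\by,\bv}p(\by,\bv)\bigl(\phi(\by,\bv)-m_C(\by)\bigr)^+\le\sum_{\bv}p(\bv)\frac LN=\frac LN .
\]
Let $q(\by)\in C$ attain $m_C(\by)$; if $C$ is empty, let $q$ be constant. The probability in the lemma is then $\E\,\phi(Y^n,q(Y^n))\ge\E\,m_C(Y^n)$. \hfill$\blacksquare$

Fix this $q$. The pairs that the decoder should recognize form the set
\[
T=\{(\bx,q(\by)):(\bx,\by,q(\by))\in A\}.
\]
Let $t_1(\bv)$ be the number of $\bx$ with $(\bx,\bv)\in T$, and let $t_2(\bx)$ be the number of $\bv$ with $(\bx,\bv)\in T$. From \eqref{eq:A1} and $\sum_\bx p(\bx|\bv)=1$ we obtain, in turn,
\begin{align}
t_1(\bv)&\le2^{n(H(X|V)+\delta)},\label{eq:t1}\\
|T|&\le N\,2^{n(H(X|V)+\delta)}=2^{n(S+3\delta)},\label{eq:T}\\
\E\,t_2(X^n)&=\sum_{(\bx,\bv)\in T}p(\bx)\le|T|\,2^{-n(H(X)-\delta)}\le2^{n(I(V;Y|X)+4\delta)}.\label{eq:t2}
\end{align}

\noindent\textbf{Graph Generation:}
By balance, $\alpha:=R_1-R_1'=R_2-R_2'\ge0$. Put
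\[
M=\lceil2^{n\alpha}\rceil,\qquad \Delta_i'=\lceil2^{n(R_i'+5\delta)}\rceil,\qquad \Delta_i=M\Delta_i'\qquad(i=1,2).
\]
Assign a bin $h_1(\bx)\in[\Delta_1]$ to every $\bx$ and a bin $h_2(\bv)\in[\Delta_2]$ to every $\bv$, uniformly and independently of each other and of the sources. The \emph{label} of $(\bx,\bv)$ is $(h_1(\bx),h_2(\bv))$. Call $(\bx,\bv)\in T$ \emph{good} if none of the following occurs:
\begin{itemize}
\item $E_1$: more than $\Delta_2'$ members of $T$ have first bin $h_1(\bx)$;
\item $E_2$: more than $\Delta_1'$ members of $T$ have second bin $h_2(\bv)$;
\item $E_3$: another member of $T$ has the same label as $(\bx,\bv)$.
\end{itemize}
Let $E(G)$ consist of the labels of the good pairs together with the edges of the block graph.

A vertex of the first class meets exactly $\Delta_2'$ block edges. By the definition of $E_1$, it meets at most $\Delta_2'$ labels of good pairs. Its degree is therefore between $\Delta_2'$ and $2\Delta_2'$. Likewise, the degrees in the second class are between $\Delta_1'$ and $2\Delta_1'$. So for \emph{every} choice of the bins, $G$ is nearly semi-regular with $\mu=2$.

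\noindent\textbf{Encoding and Decoding:}
The encoders are $f_1(\bx)=h_1(\bx)$ and $f_2(\by)=h_2(q(\by))$. On the label of a good pair $(\bx,\bv)$, the decoder outputs $(\bx,\psi(\bx,\bv))$. This is unambiguous by the definition of $E_3$. On the remaining edges its output is arbitrary.

\noindent\textbf{Probability of Error Analysis:}
Fix $(\bx,\bv)\in T$. A member $(\bx',\bv')$ of $T$ has the same first bin with probability $1$ if $\bx'=\bx$, and with probability $1/\Delta_1$ otherwise. The analogous statement holds, independently, for the second bin. Markov's inequality gives
\begin{align*}
\Pr(E_1)&\le\frac{t_2(\bx)+|T|/\Delta_1}{\Delta_2'},\qquad
\Pr(E_2)\le\frac{t_1(\bv)+|T|/\Delta_2}{\Delta_1'},\\
\Pr(E_3)&\le\frac{t_1(\bv)}{\Delta_1}+\frac{t_2(\bx)}{\Delta_2}+\frac{|T|}{\Delta_1\Delta_2}.
\end{align*}
Each of the three bounds is at most
\[
\eta(\bx,\bv):=\frac{t_1(\bv)}{\Delta_1'}+\frac{t_2(\bx)}{\Delta_2'}+\frac{|T|}{M\Delta_1'\Delta_2'} .
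\]
The three terms correspond to the three rate conditions \eqref{eq:r1}--\eqref{eq:sum}. Since $M\Delta_1'\Delta_2'\ge2^{n(R_1+R_2'+10\delta)}$, these conditions and \eqref{eq:t1}--\eqref{eq:t2} yield
\[
\E\,\eta(X^n,q(Y^n))\le2^{-4n\delta}+2^{-n\delta}+2^{-7n\delta}\le3\cdot2^{-n\delta}.
\]
Say that an error occurs unless $(X^n,Y^n,q(Y^n))\in A$ and $(X^n,q(Y^n))$ is good. Averaged over the bins, its probability is at most $1-P(A)+L/N+3\,\E\,\eta(X^n,q(Y^n))$. Hence some choice of the bins has error probability
\[
P_e\le1-P(A)+10\cdot2^{-n\delta}\longrightarrow0 .
\]

\noindent\textbf{Calculation of Distortion:}
When there is no error, the messages form an edge, $\hat X^n=X^n$, and $d(Y^n,\hat Y^n)\le D+\delta$ by \eqref{eq:A2}. Thus $\tau_1\le P_e$ and $\tau_2\le D+\delta+P_e\,d_{\max}$. Moreover, $\frac1n\log\Delta_i\to R_i+5\delta$ and $\frac1n\log\Delta_i'\to R_i'+5\delta$. Taking $\delta<\e/5$ proves (a). \hfill$\blacksquare$

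\subsection{The Converse}

Let $(R_1,R_2,R_1',R_2',D)$ be achievable, and put $r_i=\min(R_i,R_i')$. For each $\e\in(0,\frac12)$ take a system as in Definition~\ref{def:ach} with $n\ge1/\e$. Below, $o(1)$ denotes a quantity that tends to zero with $\e$.

\noindent\textbf{Degrees and Entropies:}
The probability $\rho$ that $(W_1,W_2)$ is not an edge satisfies $\rho\le\tau_1\le\e$. Conditioning on whether this happens gives
\[
H(W_1|W_2)\le1+(1-\rho)\log(\mu\Delta_1')+\rho\log\Delta_1\le n(R_1'+o(1)).
\]
Also $H(W_1|W_2)\le H(W_1)\le n(R_1+\e)$. The same holds with the indices exchanged, so
\begin{equation}\label{eq:cond}
H(W_1|W_2)\le n(r_1+o(1)),\qquad H(W_2|W_1)\le n(r_2+o(1)).
\end{equation}
With $s=\min(R_1+r_2,\,r_1+R_2)$, the chain rule then gives $H(W_1,W_2)\le n(s+o(1))$.

Extend $g$ to the non-edges in any way; neither distortion increases. Fano's inequality in each coordinate and the concavity of the binary entropy $H_b$ give
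\[
F:=H(X^n|W_1,W_2)\le n\bigl(H_b(\e)+\e\log|\mc X|\bigr)=n\,o(1).
\]
Since $W_1$ is a function of $X^n$, it follows that
\begin{align}
H(X^n|W_2)&=H(W_1|W_2)+F\le n(r_1+o(1)),\label{eq:c1}\\
H(W_2|X^n)&\le H(W_2|W_1)\le n(r_2+o(1)),\label{eq:c2}\\
nH(X)+H(W_2|X^n)&=H(W_1,W_2)+F\le n(s+o(1)).\label{eq:c3}
\end{align}

\noindent\textbf{The Auxiliary Random Variable:}
Let $V_k=(W_2,(X_j)_{j\ne k})$. Let $Q$ be uniform on $[n]$ and independent of the sources, and put $X=X_Q$, $Y=Y_Q$ and $V=(Q,V_Q)$. The pair $(X,Y)$ has law $p(x,y)$ and is independent of $Q$. Given $Y_k$, the symbol $X_k$ is independent of $(Y^n,(X_j)_{j\ne k})$, and hence of $V_k$. Therefore $X\to Y\to V$.

The pair $(X,V)$ determines $Q$, $X^n$ and both messages. So $\hat Y_Q=\psi(X,V)$ for some map $\psi$, and $\E\,d(Y,\psi(X,V))\le D+\e$. Because conditioning does not increase entropy,
\begin{align}
H(X^n|W_2)&\ge\sum_{k=1}^nH(X_k|V_k)=nH(X|V),\label{eq:s1}\\
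H(W_2|X^n)&\ge I(W_2;Y^n|X^n)=nH(Y|X)-H(Y^n|X^n,W_2)\notag\\
&\ge nH(Y|X)-\sum_{k=1}^nH(Y_k|X_k,V_k)=nI(V;Y|X).\label{eq:s2}
\end{align}

\noindent\textbf{Cardinality and Passage to the Limit:}
We use the standard support reduction \cite{ak}. Consider the laws $\pi(v)p(y|v)p(x|y)$, where only the weights $\pi(v)\ge0$ vary and $\psi$ is kept fixed. The marginal of $Y$, the entropies $H(X|V)$ and $H(Y|X,V)$, and the expected distortion are linear in $\pi$. Fixing the marginal and the two entropies at their present values imposes $|\mc Y|+2$ linear equations, which imply $\sum_v\pi(v)=1$ and define a nonempty polytope. The distortion is minimized at a vertex of this polytope, and a vertex has at most $|\mc Y|+2$ nonzero coordinates. We may therefore assume $|\mc V|\le|\mc Y|+2$, with the same source law, $H(X|V)$ and $I(V;Y|X)$, and with no larger distortion.

Now $p(v|y)$ ranges over a fixed compact set and $\psi$ over a fixed finite set. Let $\e\to0$ along a sequence on which $p(v|y)$ converges and $\psi$ is constant. By continuity and \eqref{eq:c1}--\eqref{eq:s2}, the limit satisfies \eqref{eq:dist} and
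\[
r_1\ge H(X|V),\qquad r_2\ge I(V;Y|X),\qquad s\ge H(X)+I(V;Y|X).
\]
Since $s\ge r_1+r_2$, the tuple $(s-r_2,\,s-r_1,\,r_1,\,r_2,\,D)$ is balanced, and so it belongs to $\mc R^*$. It is coordinatewise at most $(R_1,R_2,R_1',R_2',D)$, and equals that tuple when the latter is balanced. This proves (b). \hfill$\blacksquare$

\begin{rem}
The sum-rate argument in \cite{choi} uses $H(X^n|W_1)=o(n)$. This fails when $R_1<H(X)$, since $H(X^n|W_1)\ge nH(X)-\log\Delta_1$. Equation \eqref{eq:c3} avoids the difficulty by conditioning on both messages.
\end{rem}

\begin{rem}\label{rem:default}
Suppose instead that all non-edges are decoded to one default pair $(\bx_0,\hat\by_0)$. Part (a) is unaffected, and in part (b) only \eqref{eq:cond} has to be checked. If $\beta:=1-\max_xp(x)>0$, then by Chebyshev's inequality the Hamming distortion between $X^n$ and $\bx_0$ is below $\beta/2$ with probability at most $1/(n\beta^2)$. Hence $\rho\le2\e/\beta+1/(n\beta^2)=o(1)$, which suffices. If $\beta=0$, then $W_1$ is almost surely constant, and the second encoder can merge all non-neighbors of $W_1$ into one message without changing the output. Then $H(W_2)\le\log(1+\mu\Delta_2')$, which again gives \eqref{eq:cond}.
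\end{rem}

\section{The Graphs Produced by the Construction}\label{sec:graphs}

For fixed $V$, $\psi$ and $D$, the quantizer $q$ and the set $T$ do not depend on the rates. Moving through the region changes only the numbers of bins and the block graph, so no time sharing or separate treatment of corner points is required. When $\alpha=0$ we have $M=1$ and $G$ is complete, which is the original Berger--Yeung setting \cite{by}.

In general, $G$ has between $M\Delta_1'\Delta_2'$ and $2M\Delta_1'\Delta_2'$ edges. It is not the joint typicality graph of the bins used in \cite{choi}, and some of its edges may never be transmitted. This is permitted: Definition~\ref{def:system}, like the definition of a DSC system in \cite{choi}, does not require the message pair to be uniformly distributed on the edges.

\section{Conclusion}\label{sec:conclusion}

We have reproved Choi's theorem for the finite-alphabet Berger--Yeung problem with correlated messages, making explicit the role of the balance condition. The achievability part consists of one extremal choice, three counting bounds and three first moments. Near semi-regularity holds by construction, and the slack $\mu=2$ suffices in place of the $2^{n\e}$ allowed by the definition.

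\begin{thebibliography}{99}

\bibitem{ces} T.~M. Cover, A.~El Gamal, and M.~Salehi, ``Multiple access channels with arbitrarily correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~6, 1980.

\bibitem{pcr} S.~S. Pradhan, S.~Choi, and K.~Ramchandran, ``A graph-based framework for transmission of correlated sources over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~12, 2007.

\bibitem{cp} S.~Choi and S.~S. Pradhan, ``A graph-based framework for transmission of correlated sources over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008; arXiv:cs/0608006.

\bibitem{sw} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, 1973.

\bibitem{berger} T.~Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications}, G.~Longo, Ed. Springer, 1978.

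\bibitem{choi-lossy} S.~Choi, ``Lossy distributed source coding using graphs,'' \emph{IEEE Commun. Lett.}, vol.~13, 2009.

\bibitem{by} T.~Berger and R.~W. Yeung, ``Multiterminal source encoding with one distortion criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2, 1989.

\bibitem{choi} S.~Choi, ``Distributed source coding with one distortion criterion and correlated messages,'' arXiv:0908.2174, 2009.

\bibitem{nazari} A.~Nazari, R.~Venkataramanan, D.~Krithivasan, S.~S. Pradhan, and A.~Anastasopoulos, ``Typicality graphs: Large deviation analysis,'' arXiv:1010.1317, 2010.

\bibitem{wkt} S.~Watanabe, S.~Kuzuoka, and V.~Y.~F. Tan, ``Non-asymptotic and second-order achievability bounds for coding with side-information,'' arXiv:1301.6467, 2013.

\bibitem{scp} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' arXiv:1408.4522, 2014.

\bibitem{la} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

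\bibitem{wyner} A.~D. Wyner, ``On source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~3, 1975.

\bibitem{im} K.~Iwata and J.~Muramatsu, ``An information-spectrum approach to rate-distortion function with side information,'' \emph{IEICE Trans. Fundamentals}, vol.~E85-A, no.~6, 2002.

\bibitem{yq} S.~Yang and P.~Qiu, ``An enhanced covering lemma for multiterminal source coding,'' arXiv:cs/0610079, 2006.

\bibitem{feinstein} A.~Feinstein, ``A new basic theorem of information theory,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, 1954.

\bibitem{lovasz} L.~Lov\'asz, ``On the ratio of optimal integral and fractional covers,'' \emph{Discrete Math.}, vol.~13, 1975.

\bibitem{cfn} G.~Cornu\'ejols, M.~L. Fisher, and G.~L. Nemhauser, ``Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms,'' \emph{Management Sci.}, vol.~23, no.~8, 1977.

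\bibitem{cover} T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

\bibitem{ahlswede} R.~Ahlswede, ``Coloring hypergraphs: A new approach to multi-user source coding, I,'' \emph{J. Combin. Inform. System Sci.}, vol.~4, 1979.

\bibitem{ak} R.~Ahlswede and J.~K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~6, 1975.

\end{thebibliography}

\end{document}
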